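\documentclass[letterpaper,10pt,twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\cat}{\operatorname{cat}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Three Points of Discontinuity:\\
Memoryless Global Attitude Control with a Continuous Sliding Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work constructs a continuous quaternion sliding variable and a memoryless tracking controller that is discontinuous at only three error states.
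The controller requires exact state measurements and known bounds on the inertia and on the uncertain torque.
Carath\'eodory solutions exist from every state, and all of them converge exponentially, with uniform constants and any prescribed rate, to an arbitrarily small residual that is zero in the absence of uncertainty.
A fourth point of discontinuity, which carries a sliding mode at the target, gives exact tracking in fixed time.
The numbers three and four are shown to be minimal among locally bounded memoryless feedbacks that stabilize globally and uniformly.
For regulation of fully actuated systems on any closed connected $n$-manifold, $n$ and $n+1$ points suffice, and these numbers are minimal on products of copies of $\SO$ and circles.
\end{abstract}

\section{INTRODUCTION}

Tracking an attitude from every initial condition is a basic requirement for aerial and space vehicles, and topology makes it difficult.
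No continuous static feedback globally asymptotically stabilizes a rigid body \cite{bhat}.
Smooth designs are therefore almost global \cite{kod}, as are the geometric sliding mode designs in \cite{gomez,castanos,barman}.
Hybrid controllers recover global convergence, including exponential and finite-time convergence, by storing a variable that is reset during the maneuver \cite{mayhew,lee,gui,wang,mont}.
A controller without memory has to be discontinuous somewhere.
This work determines how few points of discontinuity it can have.

Sliding variables \cite{slotine} give a particularly simple memoryless design.
Lopez and Slotine \cite{ls} placed a sign function in a quaternion sliding variable, showed global exponential convergence on the sliding manifold, and derived nonlinear PD, boundary layer, and adaptive controllers; see also \cite{lopez}.
Their variable jumps across the five-dimensional set of states whose attitude error is a half turn.
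The exponential coordinates used by the finite-time controller of \cite{zhou} jump on the same set.
Discontinuous sample-and-hold stabilizers exist on general manifolds \cite{malisoff}.
Baryshnikov \cite{bary} bounds from below the topology of a cut whose removal leaves a continuously stabilized region.
Such a region is contractible, so a cut in $\SO\times\R^3$ cannot be finite.
This does not exclude a finite discontinuity set that trajectories pass through.

The main contribution of this work is to replace the switching hypersurface by three points, and to prove that two are not enough.
Given exact measurements and known uncertainty bounds, and with solutions taken in the sense of Carath\'eodory, the following is shown.
\begin{enumerate}
\item Three points of discontinuity give an explicit global exponential bound on the full error state, up to an adjustable residual caused by uncertain inertia, unknown dynamics, and disturbances (Theorem~\ref{thm:pd}).
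\item A fourth point, with a sliding mode at the target, gives zero error after a fixed time (Theorem~\ref{thm:exact}).
\item Neither number can be lowered by a locally bounded memoryless feedback that stabilizes globally and uniformly (Theorem~\ref{thm:lower}).
\item For regulation on a closed connected $n$-manifold the corresponding numbers are at most $n$ and $n+1$ (Theorem~\ref{thm:manifold}).
\end{enumerate}
The first two results strengthen Theorems~1 and~2 of \cite{ls}, which conclude convergence to a neighborhood of the target and use the switching hypersurface.

Several ingredients are borrowed.
A potential on $\SO$ with four critical points, the least possible number, was used for control by Koditschek \cite{kod}.
The scaling of the feedback is modeled on Levant's quasi-continuous controllers \cite{levant}, which in Euclidean space are discontinuous only at the target.
Normalized gradient flows are known to pass saddles in bounded time \cite{murray,baranwal}, and the use of two powers to obtain a fixed settling time follows \cite{polyakov}.
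The lower bound adapts the Lusternik--Schnirelmann covering argument \cite{clot} to discontinuous vector fields without unique solutions.
The extension to manifolds adapts Takens' method of fusing critical points \cite{takens}.

\section{BACKGROUND \& PROBLEM FORMULATION}

Write a unit quaternion as $q=(q^\circ,\vec q\,)$, with product $\otimes$ and conjugate $q^*$.
The pair $\pm q$ is one element of $\SO$, so functions on $\SO$ are the even functions of $q$.
Throughout, $|\cdot|$ is the Euclidean norm.
The plant is that of \cite{ls},
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot q&=\tfrac12\,q\otimes(0,\omega),\\
J\dot\omega&=-\omega\times J\omega+f(q,\omega)+M_b+d,
\end{aligned}
\end{equation}
with inertia $J=\hat J+\tilde J$, dynamics $f=\hat f+\tilde f$, torque $M_b$, and measurable disturbance $d(t)$.
Only $\hat J$ and $\hat f$ are known.
Both $f$ and $\hat f$ are continuous and even in $q$.

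The desired attitude $q_d$ has a continuously differentiable body rate $\omega_d$ on $[0,\infty)$, which need not be bounded.
Let $q_e=q_d^*\otimes q$, let $R_e$ be its rotation matrix, and set
\[
\omega_e=\omega-R_e^\top\omega_d,\qquad
\alpha=R_e^\top\dot\omega_d-\omega_e\times R_e^\top\omega_d .
\]
Then $\alpha$ is the derivative of $R_e^\top\omega_d$.
With the feedforward
\begin{equation}\label{eq:ff}
M_b=\omega\times\hat J\omega-\hat f+\hat J\alpha+u,
\end{equation}
one has $J\dot\omega_e=u+w$, where the uncertain torque is
\[
w=-\omega\times\tilde J\omega-\tilde J\alpha+\tilde f+d .
\]
Fix a bandwidth $\lambda>0$, put $v=\omega_e/\lambda$, and let a prime denote differentiation in $\tau=\lambda t$.
The error dynamics are
\begin{equation}\label{eq:err}
q_e'=\tfrac12\,q_e\otimes(0,v),\qquad v'=\lambda^{-2}J^{-1}(u+w).
\end{equation}
The error state is $z=(\pm q_e,v)\in\SO\times\R^3$, and its size is $\|z\|=(|\vec q_e|^2+|v|^2)^{1/2}$.

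A feedback is \emph{memoryless} if it depends only on the current values of $(\pm q,\omega,\pm q_d,\omega_d,\dot\omega_d)$.
A \emph{solution} is a Carath\'eodory solution, i.e., a locally absolutely continuous curve that satisfies the closed-loop equation almost everywhere.
The value of a feedback on its discontinuity set therefore matters, just as the convention $\mathrm{sgn}_+(0)=1$ matters in \cite{ls}.
Uniqueness is not assumed: existence will be proved, and the estimates will hold for all solutions.

The goal is a memoryless feedback with a uniform global convergence estimate and as few points of discontinuity as possible.

\section{A CONTINUOUS SLIDING VARIABLE}

\subsection{Overview}
A sliding variable built from the gradient of a smooth potential stalls near the undesired critical points.
This section multiplies the rate error by a scale that vanishes at those points, so that they are passed in bounded time.
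The potential is treated first and the sliding variable second.

\subsection{The Sliding Variable in $\SO\times\R^3$}
Let $P=\mathrm{diag}(1,2,3)$ and define the even functions
\[
U=\vec q_e^{\,\top}P\vec q_e,\qquad
g=q_e^\circ P\vec q_e+(P\vec q_e)\times\vec q_e .
\]
Note that $|\vec q_e|^2\le U\le3|\vec q_e|^2$.
Let $\kappa(y)$ be the distance from $y\in\R$ to $\{0,1,2,3\}$, and let $e_0,\dots,e_3$ be the standard basis of $\R^4$.

\begin{lemma}\label{lem:U}
The vector $g$ vanishes exactly at $q_e=\pm e_i$, where $U=i$.
Along \eqref{eq:err}, $U'=g^\top v$ and $|g'|\le\frac32|v|$.
Moreover,
\[
\tfrac12\kappa(U)\le|g|^2\le3U,\qquad U|q_e^\circ|\le|g| .
\]
\end{lemma}
\begin{proof}
Write $q_e=(x_0,\dots,x_3)$ and $A=\mathrm{diag}(0,1,2,3)$.
Then $U=q_e^\top Aq_e$ and
\begin{equation}\label{eq:g}
g^\top\xi=(Aq_e)^\top\big(q_e\otimes(0,\xi)\big),\qquad\xi\in\R^3,
\end{equation}
which gives $U'=g^\top v$.
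The map $\xi\mapsto q_e\otimes(0,\xi)$ is an isometry onto $q_e^\perp$.
Thus $A$ can be replaced in \eqref{eq:g} by $A-\frac32I$, which has norm $\frac32$.
Differentiating and using $|q_e'|=|v|/2$ gives $|g'|\le\frac32|v|$.
The isometry also gives
\[
|g|^2=|Aq_e-Uq_e|^2=\sum_i(i-U)^2x_i^2=\sum_ii^2x_i^2-U^2 .
\]
This identifies the zeros of $g$ and shows $U^2x_0^2\le|g|^2\le3U$.
Finally, let $j\le U\le j+1$ with $j$ an integer.
Expanding $\sum_i(i-j)(i-j-1)x_i^2\ge0$ yields $|g|^2\ge(U-j)(j+1-U)\ge\kappa(U)/2$.
\end{proof}

For a boundary layer parameter $\Phi\in[0,\frac12]$, define
\begin{equation}\label{eq:s}
s=\rho v+g,\qquad
\rho=\big(|g|^2+|v|^4+\Phi^4(q_e^\circ)^2\big)^{1/4}.
\end{equation}
Let $p_i=(\pm e_i,0)$.
The state $p_0$ is the target, and $p_1,p_2,p_3$ are the half turns about the coordinate axes with zero rate error.
The scale $\rho$ vanishes exactly at $p_1,p_2,p_3$ when $\Phi>0$, and also at $p_0$ when $\Phi=0$.
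Set
\[
V=U+\tfrac12|s|^2,\quad E=|g|^2+|s|^2,\quad
G=I+\frac{|v|^2vv^\top}{\rho^4},
\]
where $G$ is defined for $\rho>0$.
Since $|v|\le\rho$ and $|g|\le\rho^2$, one has $|s|\le2\rho^2$ and $I\preceq G\preceq2I$.

\begin{proposition}\label{prop:s}
The sliding variable \eqref{eq:s} is locally Lipschitz on $\SO\times\R^3$, and:
\begin{enumerate}
\item[(a)] $|v|^4\le\rho^2|v|^2\le2E$ and $\rho^4\le3E+\Phi^4(q_e^\circ)^2$;
\item[(b)] $\kappa(V)/2\le E\le3V$;
\item[(c)] $\rho^4\le4E$ if $\Phi=0$ or $V\ge\frac12$;
\item[(d)] where $\rho>0$, $s'=\rho Gv'+h$ with $|h|\le\frac52|v|$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from $\rho v=s-g$.
Part (b) follows from Lemma~\ref{lem:U} and $\kappa(V)\le\kappa(U)+|s|^2/2$.
For (c), it suffices to show $(q_e^\circ)^2\le4E$ when $V\ge\frac12$.
If $U\ge\frac12$, this follows from $U|q_e^\circ|\le|g|$.
If $U<\frac12$, then $E\ge U/2+|s|^2\ge V/2\ge\frac14$.

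Differentiating \eqref{eq:s} gives the identity in (d) with
\[
h=g'+\frac{g^\top g'+\Phi^4q_e^\circ(q_e^\circ)'}{2\rho^3}\,v .
\]
Because $\Phi^2|q_e^\circ|\le\rho^2$ and $|(q_e^\circ)'|\le|v|/2$, the numerator is at most $2\rho^2|v|$ in absolute value.
Hence $|h|\le\frac32|v|+|v|^2/\rho\le\frac52|v|$.
If the attitude is varied at an arbitrary body rate $\xi$, the same computation gives $|h|\le\frac52|\xi|$.
The differential of $s$ is therefore bounded on bounded subsets of $\{\rho>0\}$.
As $s$ is continuous and $\{\rho=0\}$ is finite, $s$ is locally Lipschitz.
\end{proof}

\subsection{Comparison to Other Sliding Variables}
The variable of \cite{ls} adds $\lambda\,\mathrm{sgn}_+(q_e^\circ)\vec q_e$ to the rate error.
Away from $q_e^\circ=0$ it is unaffected by replacing $q_e$ with $-q_e$, but it jumps by $2\lambda$ in norm when the body crosses $q_e^\circ=0$.
The smooth variable $v+g$ has no jump.
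On its zero set, however, $U'=-|g|^2$, and the time spent near a critical point is unbounded.
On the zero set of \eqref{eq:s}, $U'=-|g|^2/\rho$.
Near $p_1,p_2,p_3$ this is at most a negative multiple of $\kappa(U)^{3/4}$.
Since $\kappa^{-3/4}$ is locally integrable, the critical levels can be crossed in bounded time.
The next section establishes this for the full uncertain dynamics.

\section{CONTROL WITH ISOLATED DISCONTINUITIES}
\label{sec:control}

\subsection{Overview}
Both controllers in this section come from one formula and rely on two assumptions.

\begin{assumption}\label{as:J}
Constants $0<\underline J\le\bar J$ are known with $\underline JI\preceq J\preceq\bar JI$.
\end{assumption}

\begin{assumption}\label{as:w}
A continuous function $\Delta>0$ of $(\pm q,\omega,\pm q_d,\omega_d,\dot\omega_d)$ is known with $|w|\le\Delta$.
\end{assumption}

\begin{remark}
If $\tilde J$ has operator norm at most $\mathcal J$, $|\tilde f|\le\mathcal F$ with $\mathcal F$ continuous and even, and $|d|\le D$ with $D>0$, then $\Delta=\mathcal J(|\omega|^2+|\alpha|)+\mathcal F+D$ is admissible.
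These are the bounds used for robust control in \cite{ls}.
The constant $\underline J$ is additional.
It is available whenever all matrices in the inertia uncertainty box of \cite{ls} are positive definite.
\end{remark}

Let $\delta=\Delta/(\lambda^2\underline J)$ and $k=16+\rho^2+4\delta^2$, and fix a unit vector $\hat n$.
The feedback is
\begin{equation}\label{eq:u}
u=\begin{cases}
-\lambda^2\bar Jk\,Gs/\rho^2&\text{if }\rho>0,\\
2\Delta\hat n&\text{if }z\in\{p_1,p_2,p_3\}.
\end{cases}
\end{equation}
It is locally bounded because $|Gs|\le4\rho^2$.
It is continuous on $\{\rho>0\}$, and smooth there if $\Delta$ is.

When $\Phi=0$, the usual sliding mode convention is used at the target: at $p_0$, $u$ may take any value with $|u|\le\Delta$.
These values belong to the Filippov set of \eqref{eq:u}.
Indeed, $u=-\lambda^2\bar Jk\,g/|g|$ when $v=0$, the vector $g/|g|$ approaches every direction near $p_0$, and $\lambda^2\bar Jk\ge16\Delta$.

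Convergence times will be measured by
\begin{gather*}
\Theta(y)=\int_0^y\frac{d\eta}{\gamma(\eta)},\\
\gamma(\eta)=2^{-9/4}\kappa(\eta)^{3/4}+2^{3/4}\max\{\eta-3,0\}^{5/4}.
\end{gather*}
Each of the seven consecutive intervals of length $\frac12$ in $[0,\frac72]$ contributes at most $16$, and $[\frac72,\infty)$ contributes at most $2\sqrt2$.
Thus $\Theta$ is continuous and strictly increasing, with
\begin{equation}\label{eq:Theta}
\Theta(\tfrac12)=16,\qquad\Theta(\infty)<115 .
\end{equation}
Let $r=|w|/\Delta\le1$.
Put $\Omega=\{V\ge\frac12\}$ if $\Phi>0$ and $\Omega=\{V>0\}$ if $\Phi=0$.

\begin{proposition}\label{prop:V}
Under Assumptions~\ref{as:J} and~\ref{as:w}, the closed loop \eqref{eq:err}, \eqref{eq:u} has the following properties.
\begin{enumerate}
\item[(a)] Along any solution, at almost every time with $\rho>0$,
\begin{equation}\label{eq:diss}
\rho V'\le-\tfrac34E-\rho^2|s|^2+\tfrac1{16}r^2\rho^4 .
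\end{equation}
\item[(b)] While a solution is in $\Omega$, $\Theta(V)+\tau$ is nonincreasing.
\item[(c)] A solution exists from every state and initial time, and every solution extends to all later times.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $y=Gs$, so that $|y|\ge|s|$.
By Proposition~\ref{prop:s}(d),
\[
\rho V'=g^\top(s-g)+\rho s^\top h+\rho^2y^\top v' .
\]
Here $\rho|h|\le\frac52(|s|+|g|)$, $\bar JJ^{-1}\succeq I$, and $|\lambda^{-2}J^{-1}w|\le r\delta$.
Therefore
\[
\rho V'\le-|g|^2+\tfrac72|g||s|+\tfrac52|s|^2-k|y|^2+r\delta\rho^2|y| .
\]
Now use
\begin{align*}
\tfrac72|g||s|&\le\tfrac14|g|^2+\tfrac{49}4|s|^2,\\
r\delta\rho^2|y|&\le4\delta^2|y|^2+\tfrac1{16}r^2\rho^4 .
\end{align*}
Since $16-\frac{49}4-\frac52\ge\frac34$, inequality \eqref{eq:diss} follows.

(b) The derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.
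So $v'=0$ at almost every time with $z=p_i$.
For $i\ge1$, however, $|u+w|\ge\Delta>0$ at $p_i$.
A solution therefore spends a null set of times at $p_1,p_2,p_3$, and $\rho>0$ at almost every time in $\Omega$.
The function $V$ is absolutely continuous along the solution, and \eqref{eq:diss} and Proposition~\ref{prop:s}(c) give, almost everywhere in $\Omega$,
\[
V'\le-\frac{E}{2\rho}-\rho|s|^2<0 .
\]
Furthermore,
\begin{align*}
E/(2\rho)&\ge2^{-3/2}E^{3/4}\ge2^{-9/4}\kappa(V)^{3/4},\\
\rho|s|^2&\ge2^{-1/2}|s|^{5/2}\ge2^{3/4}\max\{V-3,0\}^{5/4}.
\end{align*}
Hence $V$ is strictly decreasing and $V'\le-\gamma(V)$.
It takes each of the values $1,2,3$ at most once.
Between those instants $\Theta(V)$ is locally absolutely continuous with derivative at most $-1$.
Continuity of $\Theta$ gives (b).

(c) By (b), $V$ never exceeds the larger of $\frac12$ and its initial value.
Since $|v|^4\le6V$, a solution stays in a compact set.
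It is thus Lipschitz on bounded time intervals and has a limit at any finite endpoint.
It remains to prove local existence from each state at each time $\tau_0$.
Where $\rho>0$ this is Carath\'eodory's existence theorem.
At $p_0$ with $\Phi=0$, the constant curve is a solution with $u=-w$.

Consider $p_i$ with $i\ge1$.
Choose attitudes tending to $\pm e_i$ with $U<i$ and $g\ne0$.
For each of them, the intermediate value theorem gives $a>0$ such that $v=-ag$ satisfies $a\rho=1$.
Then $s=0$ and $|v|^4\le2|g|^2$.
This produces states $z_m\to p_i$ with $V(z_m)<i$.

Take a small neighborhood of $p_i$ inside $\Omega$ whose closure contains no other $p_j$.
Solutions starting from $z_m$ at time $\tau_0$ cannot reach $p_i$, by (b).
Their speed is uniformly bounded, so for large $m$ they exist and stay in this neighborhood on a common interval $[\tau_0,\tau_0+\eta]$.
By the Arzel\`a--Ascoli theorem a subsequence converges uniformly to a curve $z$ with $z(\tau_0)=p_i$ and
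\[
\Theta\big(V(z(\tau))\big)\le\Theta(i)-(\tau-\tau_0).
\]
For $\tau>\tau_0$ this forces $z(\tau)\ne p_i$, so the vector field is continuous in the state at $z(\tau)$.
Dominated convergence in the integral equation shows that $z$ is a solution.
\end{proof}

\subsection{Nonlinear PD Control with Three Discontinuities}
For $\Phi>0$, \eqref{eq:u} is a PD law with state-dependent gains that is continuous near the target.
Theorem~\ref{thm:pd} gives one estimate for all initial states, including those whose trajectories run into $p_1$, $p_2$, or $p_3$.

\begin{theorem}\label{thm:pd}
Let Assumptions~\ref{as:J} and~\ref{as:w} hold, $\lambda>0$, and $0<\Phi\le\frac12$.
The memoryless controller \eqref{eq:ff}, \eqref{eq:u} is continuous except at the three error states $p_1,p_2,p_3$.
Solutions exist on $[0,\infty)$ from every initial state, and each satisfies
\begin{equation}\label{eq:main}
\|z(t)\|\le\max\Big\{\frac{240}{\Phi}e^{-\lambda t/32}\|z(0)\|,\ 3\Phi\bar r\Big\},
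\end{equation}
where $\bar r\le1$ is the essential supremum of $|w|/\Delta$ along the solution.
In particular, the target is uniformly globally exponentially stable when $w=0$.
Along every solution the torque is continuous in time except at no more than three instants.
\end{theorem}
\begin{proof}
Existence is Proposition~\ref{prop:V}(c).
Let $\tau_1$ be the first time with $V\le\frac12$.
By Proposition~\ref{prop:V}(b) and \eqref{eq:Theta}, $\tau_1\le99$, $V$ decreases strictly before $\tau_1$, and $V\le\frac12$ afterwards.
Since $V(p_i)=i$, each of $p_1,p_2,p_3$ is visited at most once, which proves the last claim.

From $|g|\le3$ one has $\rho^2\le4+|v|^2$, and so
\begin{equation}\label{eq:Vup}
V\le4U+\rho^2|v|^2\le12\|z\|^2+\|z\|^4 .
\end{equation}
On $\{V\ge\frac12\}$ this implies $\|z\|^2\ge\frac1{25}$, hence $V\le301\|z\|^4$.
On the same set $\|z\|^2\le1+\sqrt{6V}\le4\sqrt V$.
Consequently $\|z(\tau)\|\le9\|z(0)\|$ for $\tau\le\tau_1$.

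On $\{V\le\frac12\}$, Proposition~\ref{prop:s} gives $E\ge V/2$ and $\rho\le2$.
Also $(q_e^\circ)^2\ge\frac12$, so $\rho^2\ge\Phi^2/\sqrt2$.
Using $\rho^2|v|^2\le6V$ and the first inequality of \eqref{eq:Vup},
\begin{equation}\label{eq:equiv}
\tfrac19\Phi^2\|z\|^2\le V\le12\|z\|^2 .
\end{equation}
On this set \eqref{eq:diss} and Proposition~\ref{prop:s}(a) yield
\[
\rho V'\le-\tfrac12E+\tfrac1{16}\bar r^2\Phi^4\le-\tfrac14V+\tfrac1{16}\bar r^2\Phi^4 .
\]
Thus $V'\le-V/16$ whenever $V\ge\bar r^2\Phi^4/2$.
For $\tau\ge\tau_1$ it follows that
\[
V(\tau)\le\max\big\{V(\tau_1)e^{-(\tau-\tau_1)/16},\ \tfrac12\bar r^2\Phi^4\big\}.
\]
Finally, $V(\tau_1)\le13\|z(0)\|^2$.
This follows from \eqref{eq:equiv} if $\tau_1=0$ and from $\|z(0)\|^2\ge\frac1{25}$ otherwise.
Combining these bounds with \eqref{eq:equiv} and $3\sqrt{13}\,e^{99/32}<240$ proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The rate is set by $\lambda$ and the residual by $\Phi$.
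No constant in \eqref{eq:main} depends on the body or the reference.
Since the controller is even in $q_e$, a sign flip of the measured quaternion leaves the torque unchanged and cannot cause unwinding.
\end{remark}

\subsection{Exact Robust Control with Four Discontinuities}
Shrinking a conventional boundary layer to zero makes the feedback discontinuous on the whole sliding manifold.
Setting $\Phi=0$ in \eqref{eq:u} adds a single point.

\begin{theorem}\label{thm:exact}
Let Assumptions~\ref{as:J} and~\ref{as:w} hold, $\lambda>0$, and $\Phi=0$, with the sliding mode convention at $p_0$.
The controller \eqref{eq:ff}, \eqref{eq:u} is continuous except at $p_0,\dots,p_3$.
Solutions exist on $[0,\infty)$ from every initial state, the target is uniformly globally asymptotically stable, and every solution satisfies
\[
\vec q_e(t)=0,\quad\omega_e(t)=0\qquad\text{for all }t\ge115/\lambda .
\]
\end{theorem}
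\begin{proof}
By Proposition~\ref{prop:V}, solutions exist for all time, $V$ is nonincreasing, and
\[
\Theta(V(t))\le\max\{\Theta(V(0))-\lambda t,\,0\}.
\]
The function $V$ is continuous, has compact sublevel sets, and vanishes only at $p_0$.
The claims follow from \eqref{eq:Theta}.
\end{proof}

\section{OPTIMALITY RESULTS}

\subsection{Overview}
This section shows that the two counts are minimal and then extends them to other configuration spaces.
Let $Q$ be a closed connected Riemannian manifold.
Its category $\cat Q$ is the least number of open sets, each contractible within $Q$, that cover $Q$.
The standard cup-length bound \cite{clot} states that $\cat Q\ge m+1$ if some product of $m$ cohomology classes of positive degree is nonzero.
Since $H^*(\SO;\mathbb Z_2)=\mathbb Z_2[x]/(x^4)$, the K\"unneth formula gives, for the product with a torus $\mathbb T^b$,
\begin{equation}\label{eq:cat}
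\cat\big(\SO^a\times\mathbb T^b\big)\ge3a+b+1 .
\end{equation}

Identify $Q$ with the zero section of $TQ$, fix $o\in Q$, and give $TQ$ the complete Sasaki metric.
For $z=(x,v)$ the distance to $o$ lies between $\max\{\dist(x,o),|v|\}$ and $\dist(x,o)+|v|$.
It is denoted $\|z\|$ in this section, and on $\SO\times\R^3$ it is equivalent to the earlier $\|z\|$.
Uniform global asymptotic stability (UGAS) means that, for some $\beta\in\mathcal{KL}$, every solution satisfies
\begin{equation}\label{eq:KL}
\|z(t)\|\le\beta(\|z(0)\|,t)
\end{equation}
on its interval of definition.

\subsection{The Lower Bound}

\begin{proposition}\label{prop:cat}
Let $F$ be a locally bounded vector field on $TQ$ that is continuous outside a finite set $Z$ with $o\in Z$.
If $o$ is UGAS for $\dot z=F(z)$, then $Z$ has at least $\cat Q$ points.
\end{proposition}
\begin{proof}
Choose $R>0$ so that the open balls $B(p,R)$, $p\in Z$, are contractible and have disjoint closures.

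\emph{Step 1: solutions do not return.}
There is $\epsilon\in(0,R)$ such that any solution segment with both ends in $\bar B(p,\epsilon)$ lies in $B(p,R)$.
For $p=o$ this follows from \eqref{eq:KL}.
Suppose it fails for some $p\ne o$.
Then there are segments that leave $B(p,R)$ and whose ends tend to $p$.
By \eqref{eq:KL} they lie in one compact set and have bounded durations.
They are uniformly Lipschitz, so a subsequence converges to a nonconstant Lipschitz loop $\zeta$ based at $p$.

On the open set of times $\mathcal I=\{t:\zeta(t)\notin Z\}$ the loop solves $\dot\zeta=F(\zeta)$.
Outside $\mathcal I$ it takes finitely many values, so $\dot\zeta=0$ almost everywhere there.
Reparametrize $\zeta$ by the measure of $\mathcal I\cap[0,t]$.
The result is a Lipschitz loop that solves the equation almost everywhere.
Repeating it gives a periodic solution through $p$, contrary to \eqref{eq:KL}.

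\emph{Step 2: a smooth flow.}
Let $Y=TQ\setminus\bigcup_{p\in Z}\bar B(p,\epsilon/2)$.
By \eqref{eq:KL} there is a compact set $K$ whose interior contains all solutions starting on $Q$.
There is also $T$ with $\beta(\max_{x\in Q}\|x\|,T)<\epsilon/2$.
Choose smooth compactly supported fields $F_m$ that converge to $F$ uniformly on $K\cap\bar Y$.

Consider orbit segments of $F_m$, with $m\to\infty$, that start on $Q$, lie in $Y$, and last at most $T$.
A subsequence converges uniformly to a solution of $\dot z=F(z)$ in $\bar Y$.
To see this, stop the segments on reaching $\partial K$ and apply the Arzel\`a--Ascoli theorem.
The limit is a solution starting on $Q$, so it avoids $\partial K$, and the stopping is eventually inactive.

It follows that, for a sufficiently large $m$, the flow $\varphi$ of $F_m$ has two properties for all $x\in Q$ and $p\in Z$.
\begin{enumerate}
\item[(i)] The orbit $\varphi_t(x)$ is outside $Y$ at some $t\in[0,T]$.
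\item[(ii)] If the orbit lies in $Y$ during $[0,t_2]$ and in $B(p,\epsilon)$ at times $0\le t_1\le t_2$, then it lies in $B(p,R)$ during $[t_1,t_2]$.
\end{enumerate}
Indeed, if (i) failed for infinitely many $m$, the limit would contradict the choice of $T$.
Given (i), one has $t_2\le T$ in (ii), and a limit of violations of (ii) would contradict Step~1.

\emph{Step 3: a cover of $Q$.}
Call $t\ge0$ admissible for $(x,p)$ if $\varphi_t(x)\in B(p,\epsilon)$ and either $t=0$ or $\varphi_{[0,t]}(x)\subset Y$.
For fixed $t$ and $p$ this is an open condition on $x\in Q$.
Let $O_p$ be the open set of $x$ having an admissible time.
These sets cover $Q$.
If $x\notin Y$, time zero is admissible for some $p$.
Otherwise, by (i), a time just before the first exit from $Y$ is admissible for some $p$.

A partition of unity on $O_p$ gives a continuous function $\sigma$ such that $\sigma(x)$ is a finite convex combination of admissible times for $(x,p)$.
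By (ii), $\varphi_{\sigma(x)}(x)\in B(p,R)$.
The homotopy $\varphi_{\theta\sigma(x)}(x)$, $\theta\in[0,1]$, moves $O_p$ into this contractible ball.
Projecting to $Q$ shows that $O_p$ is contractible within $Q$.
Hence $\cat Q$ is at most the number of points of $Z$.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider \eqref{eq:plant} with any known $J$, $f=0$, and a constant reference.
Let $M_b$ be a locally bounded memoryless feedback.
\begin{enumerate}
\item[(a)] If the target is UGAS for $d=0$, then $M_b$ is discontinuous at three or more states other than the target.
\item[(b)] If, for each of two different constant disturbances, some solution converges to the target, then $M_b$ is discontinuous at the target.
\end{enumerate}
Thus the numbers three and four in Theorems~\ref{thm:pd} and~\ref{thm:exact} are minimal.
\end{theorem}
\begin{proof}
(a) There is nothing to prove if the discontinuity set is infinite.
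Otherwise add $p_0$ to it and apply Proposition~\ref{prop:cat} with $\cat\SO\ge4$.

(b) Suppose $M_b$ is continuous at $p_0$.
Along a solution converging to $p_0$, the right side of the second equation in \eqref{eq:plant} tends to $M_b(p_0)+d$.
This limit is zero because $\omega$ is bounded.
That cannot hold for two values of $d$.
\end{proof}

\subsection{Other Configuration Manifolds}
The controller has one discontinuity for each undesired critical point of its potential.
Morse functions are wasteful in this respect: on $\mathbb T^n$ they have at least $2^n$ critical points.
Takens \cite{takens} obtains $n+1$ critical points by fusing them, but the bound $\kappa(U)\le c|g|^2$ can fail at a smooth degenerate critical point.
The next lemma performs the fusion in a way that keeps this bound.

Call a critical point $p$ \emph{conical} if, in a smooth chart centered at $p$, $U-U(p)$ is positively homogeneous of degree two, and is smooth with nonzero differential away from $p$.
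Near such a point the gradient is Lipschitz and $|U-U(p)|\le c|\nabla U|^2$.

\begin{lemma}\label{lem:fuse}
Let $Q$ be closed and connected, of dimension $n\ge1$, and let $o\in Q$.
There is a $C^1$ function $U:Q\to[0,n]$, smooth away from its critical points, whose critical points are conical and have distinct integer values.
Its only local minimum is $U(o)=0$.
\end{lemma}
\begin{proof}
There is a Morse function on $Q$ with one local minimum and one local maximum whose value at each critical point is the index \cite[Secs.~4 and~8]{milnor}.
Move the minimum to $o$ by a diffeomorphism.
By the Morse lemma all critical points are conical.
For $1\le i\le n-1$, the level $\{U=i-\frac12\}$ bounds a ball with handles of index at most $n-2$ attached, so it is connected.
The gradient flow maps it continuously onto $L=\{U=i\}$, which is therefore connected.
It suffices to show how to remove one critical point from such a level when it has at least two, while keeping these properties.

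\emph{An arc.}
The set $L$ is a smooth hypersurface away from the critical points and a cone over a closed manifold near each of them.
As $L$ is connected, some component of its smooth part has two different critical points $p,\bar p$ in its closure.
Join them within that component by a smooth embedded arc $\Gamma$ that is radial near both ends.
Prolong $\Gamma$ slightly along straight lines at its ends.
Take Fermi coordinates along it for a metric that is Euclidean in the conical charts near $p$ and $\bar p$.
In these coordinates $\Gamma=[0,\ell]\times\{0\}\subset\R\times\R^{n-1}$.
Near the ends they differ from the conical charts by rigid motions, so homogeneity is retained.

\emph{A vector field.}
Let $\nu(x)$ be $x$ minus its nearest point on $\Gamma$.
Near $\Gamma$ there is a smooth field $W$ with
\begin{equation}\label{eq:W}
\nabla U\cdot W=2(U-i),\qquad W\cdot\nu\ge|\nu|^2 .
\end{equation}
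Near $p$ take $W=x-p$, and near $\bar p$ take $W=x-\bar p$.
Near an interior point of $\Gamma$, $\nabla U\ne0$ and $U-i$ vanishes on $\Gamma$.
So $\chi=2(U-i)-2\nabla U\cdot\nu$ is $O(|\nu|^2)$, and $W=2\nu+\chi\nabla U/|\nabla U|^2$ satisfies \eqref{eq:W} there.
A partition of unity preserves both conditions.

\emph{Fusion.}
By \eqref{eq:W}, $W$ points strictly outward on the boundary of the set of points within a small distance of $\Gamma$.
This set is convex with $C^1$ boundary.
Smooth it slightly to a convex body $N$ on whose boundary $W$ still points outward.
One may assume that $|U-i|<\frac12$ on $N$ and that $N$ contains no further critical point.
By uniqueness of collars, there is a chart that maps $N$ onto the closed unit ball and maps $W$, near $\partial N$, to the radial field $x$.
By \eqref{eq:W}, $U-i$ is homogeneous of degree two near the unit sphere.
Replace it inside the ball by its homogeneous extension.
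The differential is nonzero on the sphere, so the center is the only critical point in $N$, and it is conical.

The old function takes values below $i$ in $N$, while both of its critical points there have value $i$.
Its minimum over $N$ is thus attained on $\partial N$ and is below $i$.
So the new critical point is not a local minimum.
The new level $\{U=i\}$ is connected, since it consists of $L\setminus\operatorname{int}N$ and the cone over $L\cap\partial N$.
The other integer levels are unchanged.
Repeating the construction leaves at most one critical point on each level.
\end{proof}

Consider now a fully actuated system on $Q$,
\begin{equation}\label{eq:mech}
\nabla_{\dot x}\dot x=J(t,x)^{-1}\big(u+w(t,x,\dot x)\big).
\end{equation}
Here $J$ and $w$ are unknown, measurable in $t$, and continuous in the state.
The operator $J$ is self-adjoint and satisfies Assumption~\ref{as:J}, and $|w|\le\Delta(t,x,\dot x)$ for a known continuous $\Delta>0$.
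Put $v=\dot x/\lambda$ and $z=(x,v)$.

\begin{theorem}\label{thm:manifold}
Let $Q$ be closed and connected, of dimension $n\ge1$, and let $o\in Q$.
There are $C,\Phi_0>0$, depending only on $Q$ and $o$, with the following property.
For each $\lambda>0$ and $\Phi\in[0,\Phi_0]$, system \eqref{eq:mech} has a locally bounded feedback, depending on time only through $\Delta$, under which solutions exist on $[0,\infty)$ from every state and:
\begin{enumerate}
\item[(a)] If $\Phi>0$, the feedback is discontinuous at no more than $n$ states, and every solution satisfies
\[
\|z(t)\|\le C\max\big\{\Phi^{-1}e^{-\lambda t/C}\|z(0)\|,\ \Phi\bar r\big\}.
\]
\item[(b)] If $\Phi=0$, with the sliding mode convention at $o$, it is discontinuous at no more than $n+1$ states, $o$ is UGAS, and $z(t)=o$ for $t\ge C/\lambda$.
\end{enumerate}
Conversely, let $J$ be time invariant and $w=0$.
Any locally bounded time-invariant feedback that makes $o$ UGAS has at least $\cat Q-1$ discontinuities other than $o$.
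If it also rejects small disturbances exactly, it is discontinuous at $o$.
In particular, $n$ and $n+1$ are minimal for $Q=\SO^a\times\mathbb T^b$.
\end{theorem}
\begin{proof}
Take $U$ from Lemma~\ref{lem:fuse}, let $g$ be its gradient, and let $\kappa$ be the distance to its set of critical values.
Below, $c\ge1$ denotes constants that depend only on these choices and on $Q$, and derivatives of vectors are covariant.
By compactness and homogeneity, $g$ is Lipschitz, $U$ is comparable to $\dist(x,o)^2$, and
\[
c^{-1}\kappa(U)\le|g|^2\le cU,\qquad|g'|\le c|v|\ \text{ a.e.}
\]
In \eqref{eq:s} replace $q_e^\circ$ by a fixed smooth $\psi:Q\to[0,1]$ that equals $1$ on $\{U\le\frac12\}$ and $0$ on $\{U\ge\frac34\}$.
Then $\rho$ has at most $n$ zeros if $\Phi>0$ and at most $n+1$ if $\Phi=0$.

In Proposition~\ref{prop:s}, part (a) is unchanged.
Part (b) becomes $c^{-1}\kappa(V)\le E\le cV$, and part (d) holds almost everywhere with $|h|\le c|v|$.
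Where $\psi\ne0$ one has $\kappa(U)\ge U/3$, so $E\ge V/c$.
Hence part (c) holds for $\Phi\le\Phi_0$ with $\Phi_0$ small.

Use \eqref{eq:u}, with a vector of length $2\Delta$ at each zero of $\rho$ other than $o$.
Replacing the number $16$ in $k$ by a large enough constant gives \eqref{eq:diss} again.
Proposition~\ref{prop:V}(b) then holds with
\[
\gamma(\eta)=c^{-1}\big(\kappa(\eta)^{3/4}+\max\{\eta-n,0\}^{5/4}\big),
\]
whose reciprocal is integrable on $[0,\infty)$.
The proof of Proposition~\ref{prop:V}(c) applies because no critical point other than $o$ is a local minimum.
None of these arguments differentiates $J$.
Statement (b) now follows as in Theorem~\ref{thm:exact}.

For (a), the set $\{V\le\frac12\}$ is entered by time $\tau=c$ and is never left.
Outside it, $V$ is comparable to $\|z\|^4$ and $\|z\|\ge1/c$.
Inside it, $\Phi\le\rho\le c$ and $E\ge V/c$, so
\[
c^{-1}\Phi^2\|z\|^2\le V\le c\|z\|^2 .
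\]
There \eqref{eq:diss} gives $V'\le-V/c$ whenever $V\ge c\bar r^2\Phi^4$.
These estimates combine as in Theorem~\ref{thm:pd}.

The converse is Proposition~\ref{prop:cat}, together with the argument for Theorem~\ref{thm:lower}(b) applied to two small disturbance fields $w(x)$ with different values at $o$.
The last claim follows from \eqref{eq:cat}.
\end{proof}

\begin{remark}
On a compact connected Lie group with a bi-invariant metric, Theorem~\ref{thm:manifold} also covers tracking of any $C^2$ reference $x_d$.
Let $\xi$ and $\xi_d$ be the body velocities.
The error $x_e=x_d^{-1}x$ has body velocity $\xi_e=\xi-\mathrm{Ad}_{x_e^{-1}}\xi_d$ and left-trivialized covariant acceleration $\dot\xi_e$.
It therefore obeys \eqref{eq:mech} with a new known bound $\Delta$.
For a fully actuated fixed-base tree mechanism with unrestricted spherical and revolute joints, the minimal count in (a) is thus one point per degree of freedom.
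\end{remark}

\section{DISCUSSION}
This work showed that uniform global exponential attitude tracking requires neither memory nor a switching hypersurface when solutions are taken in the sense of Carath\'eodory.
Three points of discontinuity are necessary and sufficient, and exact rejection of the uncertainty costs one more.

The guarantees concern continuous-time feedback with exact measurements.
Convexifying the feedback at $p_1,p_2,p_3$ would admit solutions that rest there.
No locally bounded memoryless law is globally asymptotically stabilizing after such a regularization \cite{mt}.
Global robustness to measurement noise or sampling is accordingly not claimed, and hybrid designs remain the appropriate tool for it.
The controller also needs known uncertainty bounds, so it does not replace the adaptive law of \cite{ls}, and its maneuvers need not follow shortest arcs.
The numerical constants were not optimized.
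On manifolds with $\cat Q\le n$, the minimal number of discontinuities away from the target lies between $\cat Q-1$ and $n$, and its exact value is not determined here.

\end{document}
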